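\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Four-Fifths Barrier for Cyclic Coordinate Descent\\ on Random SVM Duals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dual coordinate descent for support vector machines is observed to slow down when the examples are visited in one fixed order, even a random one.
Worst-case contraction factors do not say how large this loss is on an ordinary run.
We analyze exact cyclic minimization of the hinge-loss dual, started at zero, on $n$ independent examples.
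The dimension and penalty are fixed, the examples have bounded support and density, and the population risk has a smooth nondegenerate minimum.
Our bounds hold with high probability, and all bounds and ranges below are up to polylogarithmic factors.
In every dimension, the mean primal gap over the first $K\leq n^{5/4}$ sweeps is at least $nK^{-4/5}$.
Moreover, for each $\gamma>4/5$, the dual gap exceeds $nk^{-\gamma}$ by a power of $n$ at some sweep $k$.
On the same data, uniform sampling has expected dual gap at most $n/k^2$ after $k\leq n$ passes.
With one feature the exponent is exact: the dual gap is of order $nk^{-4/5}$ at every sweep $k\leq n^{5/4}$, and reaching the optimum takes order $n^{5/4}$ sweeps.
The same two-sided bound on the gap holds in any dimension under a balance condition on the iterates, which we verify only for one feature.
\end{abstract}

\section{Introduction}

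A standard way to train a linear support vector machine (SVM) is to set all
dual variables to zero and then minimize over them one at a time
\citep{hsieh2008}. It is convenient to shuffle the $n$ examples once and keep
that order. \citet{ssz2013} proved that independent uniform sampling reduces
the expected gap to $O(n/k)$ after $k$ passes, when the penalty $C$ is fixed
and the features are bounded. They also reported experiments in which a fixed
random order was much slower than sampling, and slower than their bounds.

The theory of the cyclic method does not account for this observation. It gives
global linear convergence \citep{wanglin2014}, and \citet{gladin2026} show how
boundary margins certify a contraction factor on a given instance. Such a
factor describes the worst sweep from the worst starting point. Lower bounds
such as those of \citet{sunye2021} use specially chosen matrices. These results
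leave open how fast the method converges from zero on typical data.

We study this question through a conservation law. During a sweep, the total
contribution of a block of consecutive examples to the weight vector changes
only by the difference between the weight vectors at the two ends of the
block. On random data, this makes errors travel along the data file as waves,
which lose energy slowly.

A heuristic calculation predicts the rate. At the optimum, a block of $\ell$
examples contributes a vector of size about $\sqrt\ell$. The zero start
therefore contains a wave of length $\ell$, which displaces the weight vector
by $\ell^{-1/2}$ and carries a gap of $n/\ell$. While following this wave, the
weight vector covers a distance $V\approx n\ell^{-3/2}$ per sweep. It moves by
short steps toward nearby margin hyperplanes, and these decrease the objective
by about $V^{3/2}n^{-1/2}=n\ell^{-9/4}$. The wave thus survives for
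$k\approx\ell^{5/4}$ sweeps. This suggests a gap of $nk^{-4/5}$ and, at
$\ell=n$, a total of $n^{5/4}$ sweeps.

We prove three results. They concern independent examples from a fixed
distribution with bounded support, bounded density, and a smooth nondegenerate
population minimum. The penalty is fixed. The results hold with high
probability, and here we omit polylogarithmic factors from bounds and ranges.
\begin{itemize}
\item The exponent $4/5$ is a barrier for every such distribution, in every
dimension (Theorem~\ref{thm:barrier}). The mean primal gap over the first
$K\leq n^{5/4}$ sweeps is at least $nK^{-4/5}$, and no bound
$nk^{-\gamma}$ with $\gamma>4/5$ holds for the dual gap at all sweeps. In
particular, the guarantee that uniform sampling has on all bounded data fails
for a fixed order on typical data.
\item If the block sums of the iterates stay of square-root size, the dual gap
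is of order $nk^{-4/5}$ at every sweep $k\leq n^{5/4}$
(Theorem~\ref{thm:balanced}).
\item With one feature, a maximum principle proves this balance condition. The
two-sided law is then unconditional, and the method reaches the exact optimum
after order $n^{5/4}$ sweeps (Theorem~\ref{thm:one}). Hence the exponent in the
first result cannot be improved over our class of distributions.
\end{itemize}

\subsection{Related work}

\paragraph{Convergence and cyclic order.}
Linear convergence of coordinate descent (CD) without strong convexity goes
back to \citet{luotseng1992}. \citet{wanglin2014} give a global factor, which
\citet{gladin2026} sharpen by combining the triangular part of the Hessian with
boundary growth. \citet{park2026} characterizes the one-sweep factor that is
worst over starting points and linear terms. The sublinear bound of
\citet{beck2013} has a constant that grows polynomially with $n$, even after
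division by the initial gap. Our closest starting point is
\citet[Theorem~4]{gladin2026}, who solve a two-coordinate problem with a
rank-one Hessian and find that the number of sweeps is of the order of the
reciprocal boundary margin. Reciprocal margins also appear in the
identification bounds of \citet{nutini2022}. Theorem~\ref{thm:one} treats
rank-one problems with $n$ random coordinates, where the number of sweeps turns
out to be polynomially larger than the reciprocal margin.

\paragraph{Randomized orders.}
\citet{sunye2021} separate cyclic from randomized CD by a factor of order
$n^2$ on a family of unconstrained quadratics. Reshuffling before each sweep
repairs this family \citep{leewright2019}, and matches independent sampling on
smooth strongly convex problems \citep{lisun2026}. \citet{wang2016} discuss
periodic behavior of the primal error under permuted and cyclic dual updates.
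\citet[Section~5]{ssz2013} obtain faster rates for uniform sampling when few
examples lie near the margin. Proposition~\ref{prop:random} adapts their
argument and is included only for comparison. We know of no earlier lower bound
of the present kind for a fixed order, the zero start, and a general class of
data distributions.

\paragraph{Random paths and energy decay.}
Several ideas come from other fields. Our count of hyperplanes near a path is
analogous to the square-root bound for increasing subsequences
\citep{hammersley1972}, and the multiscale estimate along a path resembles the
discrepancy bounds of \citet{leighton1989}. The upper bound follows the plan of
\citet{nash1958}, interpolating the energy between its dissipation and a weaker
quantity that stays bounded. Time-averaged lower bounds on energy decay are
familiar from \citet{kohnotto2002}. The maximum principle is of the kind
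satisfied by monotone schemes for scalar conservation laws
\citep{crandall1980}.

\paragraph{Notation.}
Norms are Euclidean, $\Pi$ denotes projection, and $(t)_+=\max\{t,0\}$.
Positive constants $c,c'$ depend only on $C$ and the data distribution, and may
change between occurrences. A \emph{polylogarithm} is a quantity
$\Lambda=(\log n)^{c}$. We write $x\lesssim y$ if $x\leq\Lambda y$ for some
polylogarithm, uniformly in all other variables. Throughout, $n$ is
sufficiently large.

\section{Problem and cyclic updates}
\label{sec:problem}

Let $z_i\in\R^d$ be the $i$th feature vector multiplied by its label. For a
fixed $C>0$, the hinge-loss SVM without intercept and its dual minimize
\[
 P(w)=\tfrac12\|w\|^2+C\sum_{i=1}^n(1-z_i^\top w)_+
 \quad\text{and}\quad
 f(a)=\tfrac12\Bigl\|\sum_{i=1}^na_iz_i\Bigr\|^2-\sum_{i=1}^na_i
\]
over $w\in\R^d$ and $a\in[0,C]^n$. Fix a dual minimizer $\alpha^*$. Then
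$w_*=\sum_i\alpha_i^*z_i$ is the primal minimizer.

The $z_i$ are independent copies of a random vector $z$ whose law does not
depend on $n$. The following conditions are assumed throughout.
\begin{itemize}
\item[(H1)] $\|z\|\leq1$, and $z$ has a bounded density.
\item[(H2)] The risk $L(w)=\E(1-z^\top w)_+$ has a minimizer $w_\circ$, near
which it has a Lipschitz Hessian, and $A=\nabla^2L(w_\circ)$ is positive
definite.
\end{itemize}
Similar conditions are used in the asymptotic statistics of SVMs
\citep{koo2008}. They hold, for example, if $\E z\neq0$ and the density
$\varphi$ is Lipschitz on $\R^d$ and positive exactly on the open unit ball. In
that case $L$ is coercive, its minimizers have norm greater than one, and
$\nabla^2L(w)=\|w\|^{-1}\int_{z^\top w=1}zz^\top\varphi(z)$ for $w\neq0$.

The order is $1,\ldots,n$ in every sweep. Because the sample is exchangeable,
this also covers a single initial shuffle. Extend $z_t$ and $\alpha^*_t$ to all
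integers $t$ with period $n$, and let $\alpha_t$ be the value assigned by update
number $t$. Starting from $w_0=0$ and $\alpha_t=0$ for $t\leq0$, exact
coordinate minimization reads
\begin{equation}
 \alpha_t=\Pi_{[0,C]}\Bigl(\alpha_{t-n}+\frac{1-z_t^\top w_{t-1}}{\|z_t\|^2}\Bigr),
 \qquad w_t=w_{t-1}+(\alpha_t-\alpha_{t-n})z_t .
 \label{eq:update}
\end{equation}
Sweep $k$ is the index set $S_k=\{(k-1)n+1,\ldots,kn\}$. A \emph{block} is a
set of consecutive indices inside one sweep. Our two measures of error are
\[
 \Delta_k=f\bigl((\alpha_t)_{t\in S_k}\bigr)-f(\alpha^*),
 \qquad
 \Gamma_k=\frac1n\sum_{t\in S_k}\bigl(P(w_t)-P(w_*)\bigr).
\]
Thus $\Delta_k$ is the dual gap after $k$ sweeps, and $\Gamma_k$ is the mean
primal gap during sweep $k$. The sequence $\Delta_k$ is nonincreasing, and
$\Delta_0\leq Cn$. The decrease and the path length of sweep $k$ are
\[
 D_k=\Delta_{k-1}-\Delta_k,\qquad V_k=\sum_{t\in S_k}\|w_t-w_{t-1}\|.
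\]
Finally, put $e_t=w_t-w_*$ and $u_t=(\alpha_t-\alpha^*_t)z_t$. The update
gives the conservation law
\begin{equation}
 u_t-u_{t-n}=e_t-e_{t-1}\quad(t\geq1),
 \qquad \sum_{t\in S_k}u_t=e_{kn}.
 \label{eq:conservation}
\end{equation}

\section{A barrier in every dimension}
\label{sec:barrier}

\begin{theorem}
\label{thm:barrier}
Assume \textup{(H1)--(H2)}. Fix $4/5<\gamma\leq1$ and
$0<\eta<\min\{(5\gamma-4)/4,\,1/55\}$. There is a polylogarithm $\Lambda$ such
that, for all large $n$, the following hold with probability at least $1-1/n$.
\begin{itemize}
\item[\textup{(a)}] For every integer $K$ with
$\Lambda\leq K\leq n^{5/4}/\Lambda$,
\[
 \frac1K\sum_{k=1}^K\Gamma_k\geq\frac{nK^{-4/5}}{\Lambda}.
\]
\item[\textup{(b)}] For some $1\leq k\leq n^{5/4}$, we have
$\Delta_k>n^{1+\eta}k^{-\gamma}$.
\end{itemize}
\end{theorem}

\noindent\emph{Proof sketch.} Appendices~\ref{app:sample}
and~\ref{app:barrier} contain the complete argument. Each update leaves its
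coordinate optimal for the current $w_t$. On a random sample this forces
$u_t\approx-CAe_t$ on average over blocks, with an error controlled by the
path length. The path length is in turn controlled by the decrease:
\begin{equation}
 V_k\lesssim n^{1/3}D_k^{2/3}+1/n.
 \label{eq:length}
\end{equation}
Along an eigenvector of $A$, \eqref{eq:conservation} is then approximately a
transport equation. We test it against a wave of length $K^{4/5}$ that moves at
the transport speed and correlates with the initial error. If the gaps were
small, this correlation could neither persist nor be removed within $K$ sweeps.

\subsection{Consequences and scope}

The slow convergence is caused by the order. On the same sample, uniform
sampling is much faster.

\begin{proposition}
\label{prop:random}
Assume \textup{(H1)--(H2)}. With probability at least $1-1/n$ over the sample,
exact CD from zero with independent uniform coordinates has expected dual gap
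$\lesssim n/k^2$ after $kn$ updates, for all $1\leq k\leq n$.
\end{proposition}

Appendix~\ref{app:random} gives the proof. Taking $\gamma=1$ in
Theorem~\ref{thm:barrier}(b) shows that the cyclic method misses even the
weaker bound $O(n/k)$ by a power of $n$. Part~(a) concerns the mean gap of the
iterates, which is the expected gap of an iterate drawn uniformly at random. It
makes no claim about the gap at their average.

\section{Balanced runs attain the barrier}
\label{sec:balanced}

At the optimum, the contribution of a block to the weight vector has
square-root size. The next theorem assumes the same of the iterates. We call
the run \emph{$B$-balanced} if
\begin{equation}
 \Bigl\|\sum_{t\in I}\alpha_tz_t\Bigr\|\leq B\sqrt{|I|}
 \qquad\text{for every block }I.
 \label{eq:balance}
\end{equation}
This condition does not involve the optimizer, so it can be monitored during a
run.

\begin{theorem}
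\label{thm:balanced}
Assume \textup{(H1)--(H2)} and fix $c_0>0$. There is a polylogarithm $\Lambda$,
whose exponent also depends on $c_0$, such that the following implication holds
with probability at least $1-1/n$. If the run is $(\log n)^{c_0}$-balanced,
then for every $1\leq k\leq n^{5/4}/\Lambda$,
\begin{equation}
 \frac{nk^{-4/5}}{\Lambda}\leq\Delta_k\leq\Lambda nk^{-4/5},
 \qquad
 \frac1k\sum_{j=1}^k\Gamma_j\leq\Lambda nk^{-4/5},
 \label{eq:law}
\end{equation}
and $\Delta_k\leq\Lambda/n$ for every $k\geq\Lambda n^{5/4}$.
\end{theorem}

\noindent\emph{Proof sketch.} Summation by parts on blocks of length $\ell$
turns \eqref{eq:balance} into $\Delta_k\lesssim n/\ell+\sqrt\ell\,V_k$.
Optimizing $\ell$ and using \eqref{eq:length} gives
\begin{equation}
 \Delta_k\lesssim1+n^{5/9}D_k^{4/9},
 \label{eq:nash}
\end{equation}
which yields the upper bound. The upper bound limits the contribution of early
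sweeps to a time average, so the averaged lower bound becomes a bound at every
sweep. The details are in Appendix~\ref{app:balanced}.

\section{One feature gives an exact law}
\label{sec:one}

When $d=1$, the dual has $n$ coordinates and a rank-one Hessian. In this case
the balance condition can be proved.

\begin{theorem}
\label{thm:one}
Assume \textup{(H1)--(H2)} and $d=1$. There is a polylogarithm $\Lambda$ such
that, with probability at least $1-1/n$, the run is $\Lambda$-balanced and
\eqref{eq:law} holds for all $1\leq k\leq n^{5/4}/\Lambda$. With probability
$1-O(n^{-1/8})$, the method reaches an exact optimizer, and
$K_*=\min\{k:\Delta_k=0\}$ satisfies
\[
 n^{5/4}/\Lambda\leq K_*\leq\Lambda n^{5/4}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:one}, rests on a deterministic maximum
principle. Fix any level $\omega\in\R$ and put
\begin{equation}
 a_t=C\,\one\{z_t\omega<1\},\qquad x_t=(\alpha_t-a_t)z_t,\qquad y_t=w_t-\omega.
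 \label{eq:level}
\end{equation}
At time $t\geq0$, place the $n+1$ numbers $x_{t-n+1},\ldots,x_t,-y_t$ around a
circle in this order. An \emph{arc} is a set of consecutive positions, possibly
empty or the whole circle.

\begin{lemma}
\label{lem:max}
The largest sum over an arc is nonincreasing in $t$, and the smallest sum over
an arc is nondecreasing in $t$.
\end{lemma}
\begin{proof}
Update $t$ replaces the adjacent pair $(-y_{t-1},x_{t-n})$ by $(x_t,-y_t)$ and
leaves the other entries in place. By \eqref{eq:update}, the two pairs have the
same sum. Coordinate optimality gives $\alpha_t=C$ if $z_tw_t<1$ and
$\alpha_t=0$ if $z_tw_t>1$. Hence
$x_ty_t=(\alpha_t-a_t)(z_tw_t-z_t\omega)\leq0$, so the new entries are both
nonnegative or both nonpositive.

An arc containing both new entries, or neither, has the same sum as before the
update. Consider an arc containing exactly one of them. If both are
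nonnegative, add the other to the arc. If both are nonpositive, remove the one
it contains. The result is an arc of the first kind whose sum is no smaller.
This proves the first claim, and the second is symmetric.
\end{proof}

Up to polylogarithmic factors, Theorem~\ref{thm:one} says that a dual gap of
$\varepsilon n$ costs $\varepsilon^{-5/4}$ sweeps, for
$1/n\leq\varepsilon\leq1/\Lambda$. Uniform sampling reaches this expected gap
within $\varepsilon^{-1/2}$ passes. The proof also shows that the smallest
nonzero boundary margin exceeds $n^{-1-\beta}$ with probability tending to
one, for every $\beta>0$. Its reciprocal therefore underestimates $K_*$ by a
power of $n$.

\section{Discussion}

A fixed order lets the sampling noise in the initial error circulate through
the data for a long time. This limits the convergence exponent to $4/5$ for
every distribution satisfying (H1)--(H2), and determines the whole convergence
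curve for one feature, up to logarithms.

For $d\geq2$ we have not proved balance. The matching upper bound, and the
lower bound at every individual sweep, are therefore conditional in that case.
The obstacle is visible in Lemma~\ref{lem:max}: the two new entries become
vectors with a nonnegative inner product, and their projections on a fixed
direction can have opposite signs. Proving \eqref{eq:balance} in higher
dimension is the main question left open. We also do not track the dependence
on $d$ and $C$, and we do not treat nonlinear kernels or an intercept.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Sample and path estimates}
\label{app:sample}

The iterates depend on the whole sample, so we use only estimates that are
uniform in $w$. Write $\tr e=\min\{1,\|e\|\}$. We repeatedly use that
$X\lesssim Y+\sqrt{XZ}$ implies $X\lesssim Y+Z$ for nonnegative $X,Y,Z$.

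\subsection{The population and the sample}

For all $w$ and $r\geq0$,
\begin{equation}
 \Pr(|z^\top w-1|\leq r)\leq c'r/\max\{1,\|w\|\}.
 \label{eq:slab}
\end{equation}
For $\|w\|\geq1/2$ this follows from the volume of a slab in the unit ball. For
$\|w\|<1/2$ the event is empty unless $r>1/2$. Consequently
$\nabla L(w)=-\E[z\one\{z^\top w<1\}]$ is bounded and Lipschitz. For $w'$ in a
fixed neighborhood of $w_\circ$ and all $e\in\R^d$,
\begin{align}
 e^\top\bigl(\nabla L(w'+e)-\nabla L(w')\bigr)&\geq c\|e\|\tr e,
 \label{eq:monotone}\\
 \|\nabla L(w'+e)-\nabla L(w')-Ae\|&\leq c'\bigl(\|e\|\tr e+\|w'-w_\circ\|^2\bigr).
 \label{eq:taylor}
\end{align}
Both follow from (H2) when $e$ is small. For larger $e$, the first follows from
convexity along the ray and the second from the Lipschitz bound.

Define the centered vectors $\xi_t(w)=z_t\one\{z_t^\top w<1\}+\nabla L(w)$.

\begin{lemma}
\label{lem:sample}
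With probability at least $1-1/(2n)$, for all blocks $I$, all $w,w'\in\R^d$,
and all $r\geq0$,
\begin{align}
 \#\{t\in I:|z_t^\top w-1|\leq r\}&\lesssim1+|I|r/\max\{1,\|w\|\},
 \label{eq:count}\\
 \Bigl\|\sum_{t\in I}\xi_t(w)\Bigr\|&\lesssim\sqrt{|I|},
 \label{eq:noise}\\
 \Bigl\|\sum_{t\in I}\bigl(\xi_t(w)-\xi_t(w')\bigr)\Bigr\|
 &\lesssim1+\sqrt{|I|\tr{w-w'}}.
 \label{eq:increment}
\end{align}
\end{lemma}
\begin{proof}
We use the relative Vapnik--Chervonenkis inequalities
\citep[Section~5.1]{bbl2005} in the following form. For $m$ independent samples
and a class of sets of VC dimension $v$, with probability at least $1-\delta$,
every set in the class, of probability $p$, contains
$mp+O(\sqrt{mp\beta}+\beta)$ samples, where
$\beta=v\log(2m+1)+\log(8/\delta)$. Apply this with $\delta=n^{-4}$ to
intersections of three open or closed half-spaces, for each of the at most
$n^2$ blocks of the first sweep. Periodicity covers all other blocks.

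With \eqref{eq:slab}, this gives \eqref{eq:count}. For the other two bounds,
write each coordinate of $z$ as
$z^{(j)}=\int_0^1(\one\{z^{(j)}>s\}-\one\{z^{(j)}<-s\})\,ds$ and integrate the
deviation bound. In \eqref{eq:increment}, the sets involved lie in
$\{z^\top w<1\leq z^\top w'\}$ or $\{z^\top w'<1\leq z^\top w\}$. Their
probabilities are at most $c'\tr{w-w'}$ by \eqref{eq:slab}.
\end{proof}

From now on we work on this event. Call $(a,w)\in[0,C]\times\R^d$
\emph{compatible} with $z_t$ if $a=C$ whenever $z_t^\top w<1$, and $a=0$
whenever $z_t^\top w>1$. By coordinate optimality, $(\alpha_t,w_t)$ for
$t\geq1$ and $(\alpha_t^*,w_*)$ are compatible with $z_t$.

If $(a_t,w_t')$ is compatible with $z_t$ and $\|w_t'-w\|\leq r$, then
$a_t=C\one\{z_t^\top w<1\}$ unless $|z_t^\top w-1|\leq r$. When these hypotheses
hold for all $t$ in a block $I$, \eqref{eq:count} and \eqref{eq:noise} give
\begin{equation}
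 \Bigl\|\sum_{t\in I}a_tz_t+C|I|\nabla L(w)\Bigr\|
 \lesssim\sqrt{|I|}+|I|r/\max\{1,\|w\|\}.
 \label{eq:frozen}
\end{equation}
Since $f\leq0$ at all iterates and at the optimum, $\|w_t\|$ and $\|w_*\|$ are
at most $\sqrt{2Cn}$. Applying \eqref{eq:frozen} to the optimum with $I=S_1$
and $r=0$ gives $\|\nabla L(w_*)\|\lesssim n^{-1/2}$. By \eqref{eq:monotone}
and \eqref{eq:frozen},
\begin{equation}
 \|w_*-w_\circ\|\lesssim n^{-1/2},\qquad
 \Bigl\|\sum_{t\in I}\alpha^*_tz_t\Bigr\|\lesssim\sqrt{|I|}
 \quad\text{for every block }I.
 \label{eq:optimum}
\end{equation}
Thus the bounded Lipschitz map $G(e)=C(\nabla L(w_*+e)-\nabla L(w_*))$
satisfies
\begin{equation}
 e^\top G(e)\geq c\|e\|\tr e,\qquad
 \|G(e)-CAe\|\lesssim\|e\|\tr e+1/n.
 \label{eq:G}
\end{equation}

Put $g_t^*=z_t^\top w_*-1$ and
$E_t=g_t^*(\alpha_t-\alpha_t^*)=|g_t^*||\alpha_t-\alpha_t^*|$. Expanding $f$ at
$\alpha^*$, as in \citet[Lemma~B.1]{gladin2026}, gives the identity in
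\begin{equation}
 \Delta_k=\tfrac12\|e_{kn}\|^2+\sum_{t\in S_k}E_t,
 \qquad 0\leq E_t\leq-e_t^\top u_t\quad(t\geq1).
 \label{eq:gap}
\end{equation}
The last inequality is equivalent to
$(z_t^\top w_t-1)(\alpha_t-\alpha_t^*)\leq0$, which follows from compatibility.
The same expansion inside a sweep gives
$\|e_t\|^2\leq2\Delta_{k-1}\leq2Cn$ for $t\in S_k$. Separating the indices
with $|g_t^*|\leq r$ shows that
$\sum_{t\in I}|\alpha_t-\alpha_t^*|\lesssim1+|I|r+r^{-1}\sum_{t\in I}E_t$.
Optimizing $r$ yields
\begin{equation}
 \sum_{t\in I}|\alpha_t-\alpha_t^*|\lesssim1+\Bigl(|I|\sum_{t\in I}E_t\Bigr)^{1/2}.
 \label{eq:growth}
\end{equation}
The identity in \eqref{eq:gap} and the bound \eqref{eq:growth} use only
feasibility of the dual point.

\subsection{Averaging along the path}

For a block $I$, let $V(I)$ be the sum of $\|w_t-w_{t-1}\|$ over those $t$ with
$t-1,t\in I$. Each step has length at most $C$.

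\begin{lemma}
\label{lem:average}
For every block $I$ of length $m$,
\begin{align}
 \Bigl\|\sum_{t\in I}\bigl(u_t+G(e_t)\bigr)\Bigr\|
 &\lesssim1+\sqrt{mV(I)}+\sqrt{m\min_{t\in I}\tr{e_t}},
 \label{eq:average}\\
 m\max_{t\in I}\tr{e_t}&\lesssim1+mV(I)+\Bigl\|\sum_{t\in I}u_t\Bigr\|.
 \label{eq:inverse}
\end{align}
\end{lemma}
\begin{proof}
Put $V=V(I)+1/m$, and let $\tau_t\in[0,V)$ be the path length from the first
index of $I$ to $t$. For $j\geq0$, group the indices by the value of
$\lfloor2^j\tau_t/V\rfloor$. This gives nested partitions of $I$ into at most
$2^j$ blocks, called cells. Let $w_t^j$ be the iterate at the first index of
the level-$j$ cell containing $t$. Then $\|w_t-w_t^j\|\leq2^{-j}V$, and
$w_t^0=w^0$ does not depend on $t$.

On a cell of level $j+1$, the vectors $w^j_t$ and $w_t^{j+1}$ are constant and
within $2^{-j}V$ of each other. Apply \eqref{eq:increment} on each cell and sum
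by Cauchy--Schwarz:
\[
 \Bigl\|\sum_{t\in I}\bigl(\xi_t(w_t^{j+1})-\xi_t(w_t^j)\bigr)\Bigr\|
 \lesssim2^j+\sqrt{mV}.
\]
Let $J\geq0$ be the least integer with $2^J\geq\sqrt{mV}$, so that
$J=O(\log n)$. Compatibility, \eqref{eq:count}, and the Lipschitz continuity of
$\nabla L$ give
\[
 \sum_{t\in I}\bigl\|\alpha_tz_t+C\nabla L(w_t)-C\xi_t(w_t^J)\bigr\|
 \lesssim2^J+m2^{-J}V\lesssim\sqrt{mV}.
\]
Likewise, \eqref{eq:count} with $r=0$ gives
$\sum_{t\in I}\|\alpha_t^*z_t+C\nabla L(w_*)-C\xi_t(w_*)\|\lesssim1$.
Summing over the levels $j<J$, we obtain
\[
 \Bigl\|\sum_{t\in I}\bigl(u_t+G(e_t)\bigr)\Bigr\|
 \lesssim\sqrt{mV}+\Bigl\|\sum_{t\in I}\bigl(\xi_t(w^0)-\xi_t(w_*)\bigr)\Bigr\|.
\]
Now \eqref{eq:average} follows from \eqref{eq:increment} and
$\tr{w^0-w_*}\leq\min_{t\in I}\tr{e_t}+V(I)$.

For any $s\in I$, \eqref{eq:G}, \eqref{eq:average}, and the Lipschitz continuity
of $G$ give
\[
 m\tr{e_s}\lesssim m\|G(e_s)\|
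 \lesssim1+mV(I)+\Bigl\|\sum_{t\in I}u_t\Bigr\|+\sqrt{m\tr{e_s}}.
\]
Absorbing the last term proves \eqref{eq:inverse}.
\end{proof}

\subsection{Path length and decrease}

\begin{lemma}
\label{lem:length}
For every $k\geq1$, we have $V_k\lesssim n^{1/3}D_k^{2/3}+D_k^{1/2}$.
Consequently \eqref{eq:length} holds and, for $K\leq n^2$,
\begin{equation}
 \sum_{k\leq K}V_k\lesssim n+\sum_{k\leq K}k^{-1/2}\Delta_{k-1}.
 \label{eq:total-length}
\end{equation}
\end{lemma}
\begin{proof}
Let $h_t=|z_t^\top w_{t-1}-1|/\|z_t\|$ and
$\sigma_t=\|w_t-w_{t-1}\|\leq h_t$. Update $t$ decreases $f$ by
$h_t\sigma_t-\sigma_t^2/2\geq h_t\sigma_t/2$. In particular $D_k=0$ implies
$V_k=0$, so assume $D_k>0$.

For an integer $N\geq1$, cut $S_k$ into at most $N+1$ blocks, on each of which
$w_{t-1}$ stays within $V_k/N$ of one point. By \eqref{eq:count}, the number of
$t\in S_k$ with $h_t\leq r$ is $\lesssim N+n(r+V_k/N)$. Take
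$N=1+\lfloor\sqrt{nV_k}\rfloor$. Each of these steps has length at most $r$,
and the remaining steps have total length at most $2D_k/r$. Hence
\[
 V_k\lesssim r\bigl(1+nr+\sqrt{nV_k}\bigr)+D_k/r,
 \quad\text{so}\quad V_k\lesssim r+nr^2+D_k/r.
\]
The choice $r=\min\{D_k^{1/2},(D_k/n)^{1/3}\}$ proves the first claim. The
identity $D_k^{1/2}=(n^{1/3}D_k^{2/3})^{3/4}(1/n)^{1/4}$ then gives
\eqref{eq:length}. Finally, $n^{1/3}D_k^{2/3}\leq k^{1/2}D_k+n/k$, and
summation by parts gives
$\sum_{k\leq K}k^{1/2}D_k\leq\sum_{k\leq K}k^{-1/2}\Delta_{k-1}$.
\end{proof}

\subsection{Objective gaps and distances}

We need two measures of the distance to $w_*$ during a sweep:
\[
 Q_k=\sum_{t\in S_k}\tr{e_t}^2\ \leq\ \bar Q_k=\sum_{t\in S_k}\|e_t\|\tr{e_t}.
\]
They differ only through iterates at distance greater than one from $w_*$.

\begin{lemma}
\label{lem:gaps}
For every $k\geq1$,
\[
 Q_k\lesssim\Delta_k+V_k+1,\qquad
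 \Delta_k\lesssim\bar Q_k+V_k+1,\qquad
 \bar Q_k\lesssim\Gamma_k+1,\qquad
 \Gamma_k\lesssim\bar Q_k+1.
\]
\end{lemma}
\begin{proof}
Cut $S_k$ from left to right into maximal blocks $I$ with $|I|V(I)\leq1$. If
$I$ is not the last block and $I^+$ is $I$ with the next index added, then
$1/|I|\leq2V(I^+)$. The quantities $V(I^+)$ count disjoint steps, so
$\sum_I1/|I|\leq2V_k+1$. Put $r_I=\max_{t\in I}\tr{e_t}$ and
$E_I=\sum_{t\in I}E_t$.

By \eqref{eq:inverse} and \eqref{eq:growth},
$|I|r_I\lesssim1+\sqrt{|I|E_I}$. Hence $|I|r_I^2\lesssim1/|I|+E_I$, and summing
over $I$ proves the first bound.

If $t\in I$ and $E_t\neq0$, then $|g_t^*|\leq\|e_t\|$ by \eqref{eq:gap}. Also
$|g_t^*|\leq1+\|w_*\|\leq c'$, so $|g_t^*|\leq c'r_I$. Using \eqref{eq:count}
and $r_I\leq\tr{e_t}+1/|I|$ for every $t\in I$, we get
\[
 E_I\lesssim r_I(1+|I|r_I)\lesssim|I|r_I^2+1/|I|
 \lesssim\sum_{t\in I}\tr{e_t}^2+1/|I|.
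\]
It remains to bound $M=\|e_{kn}\|\leq\sqrt{2Cn}$. If $M\geq2$, the last
$\lceil M/(2C)\rceil\leq n$ indices of the sweep have $\|e_t\|\geq M/2$. Thus
$M^2\leq4+4C\bar Q_k$, and \eqref{eq:gap} gives the second bound.

A subgradient of $P$ at $w_*+e$ is
$p(e)=e-\sum_{i\leq n}(C\one\{z_i^\top(w_*+e)<1\}-\alpha_i^*)z_i$. By
\eqref{eq:frozen}, $\|p(e)-e-nG(e)\|\leq\Lambda\sqrt n$ for a polylogarithm
$\Lambda$. Convexity gives
$\frac12e^\top p(e/2)\leq P(w_*+e)-P(w_*)\leq e^\top p(e)$. For
$\|e\|\leq\sqrt{2Cn}$ this implies
\[
 cn\|e\|\tr e-\Lambda\sqrt n\|e\|
 \leq P(w_*+e)-P(w_*)\leq c'n\|e\|\tr e+\Lambda\sqrt n\|e\|.
\]
For large $n$, we have
$\Lambda\sqrt n\|e\|\leq\frac c2n\|e\|\tr e+\Lambda^2/(2c)$. Averaging over the
sweep proves the last two bounds.
\end{proof}

Write $\Sigma_K=\sum_{k=1}^K\Delta_{k-1}$. The first bound of the lemma and
\eqref{eq:total-length} give
\begin{equation}
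 \sum_{k\leq K}Q_k\lesssim\Sigma_K+n+K\qquad(K\leq n^2).
 \label{eq:sumQ}
\end{equation}

\section{Proof of the barrier}
\label{app:barrier}

\subsection{A moving test function}

Fix a unit eigenvector $q$ of $A$, with eigenvalue $\lambda$, and put
$b=1/(C\lambda)$. This is the transport speed, in examples per sweep.

\begin{lemma}
\label{lem:test}
There is a polylogarithm $\Lambda_0$ such that the following holds outside a
further event of probability at most $1/(2n)$. For every integer
$2\leq\ell\leq n/\Lambda_0$, some $C^2$ function $\theta:\R\to\R$ of period
$n+b$ satisfies $|\theta^{(j)}|\leq c'\ell^{-j}$ for $j=0,1,2$ and
\[
 \Theta:=\sum_{t=1}^n\theta(t)\,\alpha_t^*q^\top z_t\geq cn/\sqrt\ell.
\]
\end{lemma}
\begin{proof}
The variables $\zeta_t=Cq^\top z_t\one\{z_t^\top w_\circ<1\}$, $1\leq t\leq n$,
are independent, bounded, and centered, because $\nabla L(w_\circ)=0$. Their
variance is positive. Otherwise $z^\top w_\circ\geq1$ almost surely, and $L$
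would vanish on the ray $\{sw_\circ:s\geq1\}$, contrary to (H2).

For $1\leq j\leq\lfloor n/\ell\rfloor$, put
$Y_j=\sum_{(j-1)\ell<t\leq j\ell}\sin^4(\pi t/\ell)\zeta_t$. These variables
are independent, with $\E Y_j^2\geq c\ell$ and $\E Y_j^4\leq c'\ell^2$. The
Paley--Zygmund inequality gives $\Pr(|Y_j|\geq c\sqrt\ell)\geq c$. By
Hoeffding's inequality, $\sum_j|Y_j|\geq cn/\sqrt\ell$ except with probability
$e^{-cn/\ell}$. Take a union bound over $2\leq\ell\leq n/\log^2n$.

Let $\theta(s)=\operatorname{sign}(Y_j)\sin^4(\pi s/\ell)$ on
$[(j-1)\ell,j\ell]$. Set it to zero on the rest of $[0,n+b]$ and extend it
periodically. Then $\sum_{t\leq n}\theta(t)\zeta_t=\sum_j|Y_j|$. By
\eqref{eq:count} and \eqref{eq:optimum}, the number of $t\leq n$ with
$\alpha_t^*q^\top z_t\neq\zeta_t$ is $\lesssim\sqrt n$. For large enough
$\Lambda_0$, these indices change the sum by at most one half of its lower
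bound.
\end{proof}

All remaining arguments take place on the intersection of the events of
Lemmas~\ref{lem:sample} and~\ref{lem:test}, which has probability at least
$1-1/n$.

\begin{proposition}
\label{prop:dichotomy}
There is a polylogarithm $\Lambda$ such that every integer $K$ with
$\Lambda\leq K\leq n^{5/4}/\Lambda$ satisfies
\[
 \Sigma_K\geq nK^{1/5}/\Lambda
 \qquad\text{or}\qquad
 \sum_{k\leq K}\bar Q_k\geq nK^{2/5}/\Lambda.
\]
\end{proposition}
\begin{proof}
Suppose that $0<\varepsilon\leq1/(2\Lambda_0)$ and
\begin{equation}
 K^{-1/5}\leq\varepsilon,\quad K^{4/5}\leq\varepsilon n,\quad
 \Sigma_K\leq\varepsilon nK^{1/5},\quad
 \sum_{k\leq K}\bar Q_k\leq\varepsilon nK^{2/5}.
 \label{eq:suppose}
\end{equation}
We show that $1\lesssim\varepsilon^{1/4}$, with a hidden factor independent of
$\varepsilon$. This is false when $1/\varepsilon$ is a large enough
polylogarithm, and the proposition then follows with $\Lambda=\varepsilon^{-5}$.

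Let $\ell=\lceil K^{4/5}\rceil\leq K$, and take $\theta$ from
Lemma~\ref{lem:test}. Within this proof, put
\[
 x_t=q^\top u_t,\qquad y_t=q^\top e_t,\qquad \rho_t=y_t+bx_t,\qquad
 N_k=\sum_{t\in S_k}\tr{e_t}.
\]

\emph{Step 1: the defect $\rho$ is small on average.} If $|\psi|\leq c'$ and
$|\psi'|\leq c'/\ell$, then
\begin{equation}
 \Bigl|\sum_{t\in S_k}\psi(t)\rho_t\Bigr|
 \lesssim R_k:=\frac n\ell+\sqrt{nV_k}+\sqrt{\frac{nN_k}{\ell}}+\bar Q_k.
 \label{eq:defect}
\end{equation}
To see this, write
$\rho_t=bq^\top(u_t+G(e_t))-bq^\top(G(e_t)-CAe_t)$. By \eqref{eq:G}, the second
part contributes $\lesssim\bar Q_k+1$. For the first part, cut $S_k$ into
$\lceil n/\ell\rceil$ blocks of length at most $\ell$. On each block $I$, sum by
parts and apply \eqref{eq:average} to the initial segments of $I$. The
contribution of $I$ is
$\lesssim1+\sqrt{\ell V(I)}+(\sum_{t\in I}\tr{e_t})^{1/2}$. Cauchy--Schwarz
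over the blocks gives \eqref{eq:defect}.

\emph{Step 2: transport.} Let $1\leq\kappa\leq K$ and $T=\kappa n$. Multiply
$x_t-x_{t-n}=y_t-y_{t-1}$ by $\theta(t)$ and sum over $1\leq t\leq T$. Since
$x_t=-\alpha_t^*q^\top z_t$ for $t\leq0$ and $\theta(t+n)=\theta(t-b)$, we get
the exact identity
\begin{align*}
 \Theta={}&\theta(T+1)y_T-\theta(1)y_0-\sum_{t\in S_\kappa}\theta(t+n)x_t\\
 &-\sum_{t=1}^T\Bigl[\bigl(\theta(t)-\theta(t-b)\bigr)x_t
   +\bigl(\theta(t+1)-\theta(t)\bigr)y_t\Bigr].
\end{align*}
The first two terms are $O(\sqrt n)$. In the sum over $S_\kappa$, substitute
$x_t=(\rho_t-y_t)/b$ and use \eqref{eq:defect} and
$|y_t|\leq\tr{e_t}+\|e_t\|\tr{e_t}$. That sum has absolute value
$\lesssim R_\kappa+N_\kappa$. The square bracket equals
$\theta'(t)\rho_t+O(\ell^{-2}(1+\|e_t\|))$. By \eqref{eq:defect} with
$\psi=\ell\theta'$, its sum over $S_k$ has absolute value
$\lesssim R_k/\ell+(n+\bar Q_k)/\ell^2\lesssim R_k/\ell$. Averaging over
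$\kappa$ and using $\ell\leq K$ gives
\begin{equation}
 \frac n{\sqrt\ell}\lesssim\sqrt n+\frac1K\sum_{k\leq K}N_k
 +\frac1\ell\sum_{k\leq K}R_k.
 \label{eq:transport}
\end{equation}

\emph{Step 3: the right side is too small.} By \eqref{eq:sumQ} and
\eqref{eq:suppose}, $\sum_{k\leq K}Q_k\lesssim\varepsilon nK^{1/5}$. Two
applications of Cauchy--Schwarz give
\[
 \sum_{k\leq K}N_k\lesssim\varepsilon^{1/2}nK^{3/5},
 \qquad
 \sum_{k\leq K}\sqrt{nN_k/\ell}\lesssim\varepsilon^{1/4}nK^{2/5}.
\]
Summation by parts gives $\sum_{k\leq K}kD_k\leq\Sigma_K$. By H\"older's
inequality,
\[
 \sum_{k\leq K}D_k^{1/3}
 \leq\Bigl(\sum_{k\leq K}kD_k\Bigr)^{1/3}\Bigl(\sum_{k\leq K}k^{-1/2}\Bigr)^{2/3}
 \leq(4K\Sigma_K)^{1/3}.
\]
Hence \eqref{eq:length} yields
$\sum_{k\leq K}\sqrt{nV_k}\lesssim n^{2/3}(K\Sigma_K)^{1/3}+K
\lesssim\varepsilon^{1/3}nK^{2/5}$. Also
$Kn/\ell\leq\varepsilon nK^{2/5}$. Altogether
$\sum_{k\leq K}R_k\lesssim\varepsilon^{1/4}nK^{2/5}$. Since
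$\sqrt n\leq\varepsilon^{1/2}nK^{-2/5}$, inequality \eqref{eq:transport}
becomes $nK^{-2/5}\lesssim\varepsilon^{1/4}nK^{-2/5}$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}(a)}

Lemma~\ref{lem:gaps}, \eqref{eq:total-length}, and $\Delta_0\leq Cn$ give a
polylogarithm $\Lambda_1$ with
\[
 \Sigma_K\leq\Lambda_1\Bigl(n+K+\sum_{k\leq K}\bar Q_k
 +\sum_{k\leq K}k^{-1/2}\Delta_{k-1}\Bigr).
\]
In the last sum, the terms with $k\geq4\Lambda_1^2$ contribute at most
$\Sigma_K/2$ to the right side, and the others contribute $\lesssim n$. Thus
$\Sigma_K\lesssim n+K+\sum_{k\leq K}\bar Q_k$. Since
$\bar Q_k\lesssim\Gamma_k+1$, either alternative in
Proposition~\ref{prop:dichotomy} implies
\[
 nK^{1/5}\lesssim n+K+\sum_{k\leq K}\Gamma_k.
\]
For a large enough $\Lambda$ and $\Lambda\leq K\leq n^{5/4}/\Lambda$, the terms
$n+K$ can be absorbed on the left. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:barrier}(b)}

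To exclude the second alternative, we first show that
\begin{equation}
 \|w_T\|\lesssim T^{2/5}\qquad(T\geq1).
 \label{eq:apriori}
\end{equation}
With $s_t=\alpha_t-\alpha_{t-n}$, we have
$\frac12\|w_t\|^2-\frac12\|w_{t-1}\|^2\leq s_tz_t^\top w_t$. By compatibility,
$s_t<0$ implies $z_t^\top w_t\geq1$, and $s_t>0$ implies $z_t^\top w_t\leq1$.
The increment is therefore at most $C\one\{0\leq z_t^\top w_t\leq1\}$.

Assume $M=\|w_T\|\geq4$, and let $T_0<T$ be the last earlier time with
$\|w_{T_0}\|\leq M/2$. Because $M\leq\min\{CT,\sqrt{2Cn}\}$, we can cut
$(T_0,T]$ into $O(T/\sqrt M)$ blocks of length at most $\sqrt M$. If $w$ is the
first iterate in such a block, then $\|w\|>M/2$, and every index of the block
with a positive increment satisfies $|z_t^\top w-1|\leq1+C\sqrt M$. By
\eqref{eq:count}, there are $\lesssim1$ such indices per block. Hence
$M^2\lesssim T/\sqrt M$, which is \eqref{eq:apriori}.

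Now suppose that $\Delta_k\leq n^{1+\eta}k^{-\gamma}$ for all
$1\leq k\leq n^{5/4}$. Let $K=\lfloor n^{5/4}/\Lambda\rfloor$, with $\Lambda$
from Proposition~\ref{prop:dichotomy}. Then
$\Sigma_K\lesssim n^{1+\eta}K^{1-\gamma}$. Since $\eta<(5\gamma-4)/4$, the
first alternative fails for large $n$.

Let $M_k=\max\{1,\max_{t\in S_k}\|e_t\|\}$, so that $\bar Q_k\leq M_kQ_k$. For
$k\leq K$, \eqref{eq:apriori} and $\|e_t\|^2\leq2\Delta_{k-1}$ give
\[
 M_k\lesssim\min\bigl\{(kn)^{2/5},\ n^{(1+\eta)/2}k^{-2/5}\bigr\}
 \leq n^{19/40+3\eta/8}k^{-1/5},
\]
where we took the geometric mean with weights $1/4$ and $3/4$. By
\eqref{eq:total-length}, $\sum_{k\leq K}V_k\lesssim n^{1+\eta}$.
Lemma~\ref{lem:gaps} now yields
\[
 \sum_{k\leq K}\bar Q_k
 \lesssim n^{19/40+3\eta/8}\sum_{k\leq K}k^{-1/5}(\Delta_k+V_k+1)
 \lesssim n^{59/40+11\eta/8}.
\]
The exponent is less than $3/2$ because $\eta<1/55$, whereas
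$nK^{2/5}\gtrsim n^{3/2}$. So the second alternative also fails, a
contradiction. \hfill$\square$

\section{Proof of Theorem~\ref{thm:balanced}}
\label{app:balanced}

In this appendix, hidden exponents may depend on $c_0$. By \eqref{eq:balance}
and \eqref{eq:optimum}, every block satisfies
$\|\sum_{t\in I}u_t\|\lesssim\sqrt{|I|}$.

\subsection{The iterates are bounded}

Fix $t\geq1$ and a block $I\ni t$ of length $m\leq n$. Apply \eqref{eq:frozen}
to the iterates on $I$, with $w=w_t$ and $r=Cm$. Together with balance, this
gives
\[
 m\|\nabla L(w_t)\|\lesssim\sqrt m+m^2/\max\{1,\|w_t\|\},
\]
uniformly in $m$. Let $m$ be the ceiling of a large polylogarithm. If
$\|w_t\|\geq m^2$, then $\|\nabla L(w_t)\|\geq c$ by \eqref{eq:monotone}, and
the display is violated. Therefore $\|e_t\|\lesssim1$, and so
$\|e_t\|\lesssim\tr{e_t}$. By \eqref{eq:sumQ},
\begin{equation}
 \sum_{k\leq K}\bar Q_k\lesssim\Sigma_K+n+K\qquad(K\leq n^2).
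 \label{eq:sumQbar}
\end{equation}

\subsection{Upper bounds}

On a block $I$ of length $m$, \eqref{eq:inverse} gives
$\max_{t\in I}\|e_t\|\lesssim m^{-1/2}+V(I)$. Summation by parts then gives
\[
 \Bigl|\sum_{t\in I}e_t^\top u_t\Bigr|
 \lesssim\sqrt m\Bigl(\max_{t\in I}\|e_t\|+V(I)\Bigr)\lesssim1+\sqrt m\,V(I).
\]
For an integer $1\leq\ell\leq n$, cut $S_k$ into $\lceil n/\ell\rceil$ blocks
of length at most $\ell$. By \eqref{eq:gap},
$\Delta_k\lesssim n/\ell+\sqrt\ell\,V_k$. Choose
$\ell=\min\{n,\lceil(n/V_k)^{2/3}\rceil\}$, with $\ell=n$ if $V_k=0$. Since
$V_k\leq Cn$, this gives $\Delta_k\lesssim1+n^{1/3}V_k^{2/3}$. Substituting
\eqref{eq:length} proves \eqref{eq:nash}.

For small gaps we use the end-of-sweep inequality of
\citet[Appendix~A]{gladin2026}. In our notation it follows from
\eqref{eq:conservation} and \eqref{eq:gap}, and together with \eqref{eq:growth}
it gives
\[
 \Delta_k\leq\sum_{t\in S_k}(e_{kn}-e_t)^\top u_t
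 \lesssim V_k\bigl(1+\sqrt{n\Delta_k}\bigr).
\]
Let $\Lambda_2$ be a large enough polylogarithm. If $\Delta_k\geq\Lambda_2/n$,
this bound and \eqref{eq:length} imply
$\sqrt{\Delta_k/n}\lesssim n^{1/3}D_k^{2/3}$. Therefore
\begin{equation}
 D_k\gtrsim n^{-5/4}\max\{\Delta_k^{3/4},\Delta_k^{9/4}\}
 \qquad\text{whenever }\Delta_k\geq\Lambda_2/n.
 \label{eq:decrease}
\end{equation}
Indeed, the bound with exponent $9/4$ follows from \eqref{eq:nash} when
$\Delta_k$ exceeds a suitable polylogarithm, and from the bound with exponent
$3/4$ otherwise.

For $s\geq\Lambda_2/n$, \eqref{eq:decrease} shows that the number of $k\geq1$
with $s<\Delta_k\leq2s$ is $\lesssim1+n^{5/4}\min\{s^{1/4},s^{-5/4}\}$. There
are $O(\log n)$ dyadic levels between $\Lambda_2/n$ and $Cn$. Summing over
them, the number of $k\geq1$ with $\Delta_k>s$ is $\lesssim(n/s)^{5/4}$ for
$1\leq s\leq Cn$, and is $\lesssim n^{5/4}$ for $s=\Lambda_2/n$. As $\Delta_k$
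is nonincreasing, this proves the last assertion of the theorem and
\[
 \Delta_k\lesssim nk^{-4/5},\qquad \Sigma_k\lesssim nk^{1/5}
 \qquad(1\leq k\leq n^{5/4}).
\]
Lemma~\ref{lem:gaps} and \eqref{eq:sumQbar} give
$\sum_{j\leq k}\Gamma_j\lesssim nk^{1/5}$ in the same range.

\subsection{The lower bound at every sweep}

By \eqref{eq:sumQbar}, either alternative in Proposition~\ref{prop:dichotomy}
gives $nK^{1/5}\lesssim\Sigma_K+n+K$. Hence there is a polylogarithm
$\Lambda_3$ with
\[
 \Sigma_K\geq\frac{nK^{1/5}}{\Lambda_3}
 \quad\Bigl(\Lambda_3\leq K\leq\frac{n^{5/4}}{\Lambda_3}\Bigr),
 \qquad
 \Sigma_k\leq\Lambda_3nk^{1/5}\quad(1\leq k\leq n^{5/4}).
\]
Given $1\leq k\leq n^{5/4}/\Lambda$, put $K=\lceil(2\Lambda_3^2)^5k\rceil$.
This $K$ lies in the stated range if $\Lambda$ is large enough. By
monotonicity,
\[
 K\Delta_k\geq\Sigma_K-\Sigma_k\geq\Lambda_3nk^{1/5}.
\]
Thus $\Delta_k\gtrsim nk^{-4/5}$. \hfill$\square$

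\section{Proof of Theorem~\ref{thm:one}}
\label{app:one}

\subsection{Balance}

Let $I$ be a block of length $m$. Put $h=m^{-1/2}$ and use the level
$\omega=w_\circ-h$ in \eqref{eq:level}. By \eqref{eq:monotone} and the
Lipschitz bound, $ch\leq-L'(\omega)\leq c'h$. So \eqref{eq:frozen} gives a
polylogarithm $\Lambda$ such that every block $J$ satisfies
\begin{equation}
 ch|J|-\Lambda\sqrt{|J|}\leq\sum_{t\in J}a_tz_t\leq c'h|J|+\Lambda\sqrt{|J|}.
 \label{eq:drift}
\end{equation}
The left side is at least $-\Lambda^2/(4ch)$, whatever the length of $J$.

At time zero, the circle carries $-a_1z_1,\ldots,-a_nz_n,\omega$. An arc
consists of at most two blocks and possibly the entry $\omega$, so its sum is
at most $|\omega|+\Lambda^2/(2ch)$. By Lemma~\ref{lem:max}, this bound holds at
all times. At time $\max I$, the entries $x_t$ with $t\in I$ form an arc.
With \eqref{eq:drift}, we obtain
\[
 \sum_{t\in I}\alpha_tz_t=\sum_{t\in I}x_t+\sum_{t\in I}a_tz_t
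 \lesssim\frac1h+hm+\sqrt m=3\sqrt m.
\]
The level $\omega=w_\circ+h$ and the smallest arc sum give the same bound for
$-\sum_{t\in I}\alpha_tz_t$. The run is thus balanced with a polylogarithmic
factor, and Theorem~\ref{thm:balanced} applies. It gives \eqref{eq:law}, and
with it the lower bound on $K_*$.

\subsection{Exact termination}

Let $\mu$ be the smallest nonzero value among the numbers $|w_*-1/z_i|$. We
claim that
\begin{equation}
 \Pr(\mu\leq r)\leq c'nr\qquad(r>0).
 \label{eq:spacing}
\end{equation}
Let $\omega_i(s)$ be the minimizer of
$\frac12w^2+C\sum_{j\neq i}(1-z_jw)_+-sw$. This function of $s$ is
nondecreasing and does not depend on $z_i$. If $z_iw_*\neq1$, then
$\alpha_i^*\in\{0,C\}$, and the optimality conditions give
$w_*=\omega_i(\alpha_i^*z_i)$. For fixed $a\in\{0,C\}$, the function
$z\mapsto\omega_i(az)-1/z$ increases at rate at least one on each of $[-1,0)$
and $(0,1]$. It therefore lies in $[-r,r]$ on a set of measure at most $4r$.
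Condition on the other examples, use the bounded density, and sum over $i$ and
$a$ to obtain \eqref{eq:spacing}. Discarding an event of probability
$O(n^{-1/8})$, we may assume that $\mu\geq n^{-9/8}$ and that the $z_i$ are
distinct.

Next, $V_k<\mu/2$ implies $\Delta_{k+1}=0$. To see this, suppose first that
$|e_{kn}|>V_k$. Then all $e_t$ with $t\in S_k$ have the sign of $e_{kn}$.
Because $e_tu_t\leq0$, \eqref{eq:conservation} gives
$e_{kn}^2=e_{kn}\sum_{t\in S_k}u_t\leq0$, which is impossible. Hence
$|e_{kn}|\leq V_k$, and $|e_t|\leq2V_k<\mu$ throughout the sweep. Compatibility
now gives $\alpha_t=\alpha_t^*$ for every $t\in S_k$ with $z_tw_*\neq1$. At
most one coordinate has $z_iw_*=1$, and if there is none then $\Delta_k=0$.
Otherwise, the coordinates preceding it do not move in sweep $k+1$, and its
exact update attains the optimal value.

By Lemma~\ref{lem:length}, a sweep with $V_k\geq\mu/2$ has
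\[
 D_k\gtrsim\min\{\mu^{3/2}n^{-1/2},\mu^2\}\geq n^{-9/4}.
\]
Theorem~\ref{thm:balanced} gives a gap $\lesssim1/n$ after $\lesssim n^{5/4}$
sweeps. From then on, the number of sweeps with $V_k\geq\mu/2$ is
$\lesssim n^{-1}n^{9/4}=n^{5/4}$. Hence $K_*\lesssim n^{5/4}$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:random}}
\label{app:random}

Let $a$ be a feasible point with dual gap $\Delta$, and let $0<s\leq1$. By
\eqref{eq:growth}, $\|a-\alpha^*\|^2\lesssim1+\sqrt{n\Delta}$. An exact update
of coordinate $i$ does at least as well as moving $a_i$ to
$a_i+s(\alpha_i^*-a_i)$. By convexity and $\|z_i\|\leq1$, the expected decrease
from a uniformly chosen coordinate is therefore at least
\[
 \frac1n\Bigl(s\Delta-\frac{s^2}2\|a-\alpha^*\|^2\Bigr)
 \geq\frac1n\Bigl(\frac s2\Delta-\Lambda(s^2+ns^3)\Bigr)
\]
for a polylogarithm $\Lambda$. After $kn$ updates, the expected gap is at most
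$Cne^{-sk/2}+2\Lambda(s+ns^2)$. Taking $s=\min\{1,4(\log n)/k\}$ proves the
claim for $1\leq k\leq n$. \hfill$\square$

\end{document}
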